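# Limits of the Learning Theory of SVRG and SAGA: The Exact Step-Size Threshold for Generalization

Claude

*Autonomous unpublished manuscript*

## Abstract

The variance reduction methods SVRG and SAGA were recently shown to be stable on convex, $\alpha$-smooth losses when the step size is at most $1/(2\alpha)$. We prove that this constant is optimal, both for stability and for the population risk. Below $1/(2\alpha)$, the known bounds give excess risk $\widetilde O(1/n)$ on a class of realizable problems with $n$ examples. For every fixed step size above $1/(2\alpha)$, we construct a problem in that class on which the training error tends to zero, while the excess risk is at least $1/\mathrm{polylog}(n)$ after polylogarithmically many epochs and forever afterwards. We also show that SVRG keeps its $O(1/t)$ optimization rate on all smooth convex problems up to step size $7/(12\alpha)$. Hence there is an interval of step sizes on which SVRG always optimizes but has no dimension-free polynomial rate of generalization.

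## 1 Introduction

Variance reduction (VR) methods such as SVRG [11] and SAGA [8] correct each stochastic gradient with a gradient evaluated at an earlier reference point. The correction lets them minimize the training error with a constant step size. Lei, Wang and Yuan [12] recently showed that both methods also generalize: for convex, $\alpha$-smooth losses, they satisfy stability bounds comparable to those of stochastic gradient descent (SGD) whenever $\eta\le 1/(2\alpha)$.

SGD is stable on the larger range $\eta\le2/\alpha$ [10, 13], which extends to the point where gradient descent stops converging. One might therefore expect that $1/(2\alpha)$ is an artifact of the analysis, and that VR methods generalize for as long as they converge. We show that both expectations are false. Our contributions are the following.

1). For every fixed $\eta>1/(2\alpha)$ and every inner-loop length $m\le n\log n$, we construct a smooth convex problem on which SVRG overfits. Its excess population risk and its squared stability parameter are both at least $1/\mathrm{polylog}(n)$. The bounds of [12] thus fail by a factor $n^{1-o(1)}$ as soon as their step size condition is relaxed by any constant factor.

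2). We show that this failure is not caused by a loss of convergence, by proving an $O(1/t)$ optimization rate for SVRG up to $\eta=7/(12\alpha)$.

3). We prove that SAGA has the same threshold $1/(2\alpha)$.

The construction makes each stochastic gradient nearly opposite to its reference gradient on one block of coordinates. The correction then doubles the noise on that block. Above the threshold, this noise amplifies a tiny signal in a direction that is harmless on the training set and harmful on the population.

Section 2 reviews earlier work and Section 3 fixes the setting. Section 4 proves the lower bound for SVRG, Section 5 gives the convergence analysis, and Section 6 treats SAGA. Section 7 concludes.

## 2 Related Work

**Algorithmic stability.** Stability analysis [5] was developed for SGD in [10] and extended to non-Lipschitz losses in [13]. Attia and Koren [2] showed that Nesterov's method is exponentially unstable by switching the Hessian along its trajectory, an idea that we also use. Their result concerns stability rather than population risk, and its source is momentum. Instability caused by non-affine aggregation of gradients is studied in [4].

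**Overfitting in convex learning.** Empirical risk minimizers can overfit in high dimension [6, 18], even for smooth losses [9]. Gradient descent and multi-pass SGD can be steered to bad solutions of nonsmooth problems [1, 17, 20]. From [9, 18] we take the use of directions that the training set does not penalize, and from [17] the idea of encoding the training set in the iterate. With smooth losses, the decoded signal is only polynomially small, and our main task is to amplify it. Lower bounds for gradient descent and SGD on smooth losses appear in [21].

**Variance reduction methods.** Earlier generalization bounds for SVRG were derived from its convergence rate [7, 14]. The work [12] gives the bounds whose sharpness we study, and it enlarges the convergence range $\eta<1/(4\alpha)$ of [16] to $\eta<1/(2\alpha)$. The closest negative evidence is due to Morin and Giselsson [15]. They prove that SAGA converges for cocoercive operators when $\eta<1/(2\alpha)$, and observe numerically that averaged rotations make this bound tight. Our gradients share one feature with those rotations: they are almost orthogonal to the iterate and satisfy cocoercivity almost with equality. Rotations are not gradients, however, so their example does not define a learning problem.

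## 3 Problem Setup

Let $S=(z_1,\dots,z_n)$ be drawn independently from a distribution $\mathbb P$. The loss $\ell(\cdot;z)$ is nonnegative, convex and $\alpha$-smooth on $\mathbb R^d$. We write $L(w)=\mathbb E_z[\ell(w;z)]$ and $L_S(w)=\frac1n\sum_j\ell(w;z_j)$. By rescaling, **we take $\alpha=1$** unless stated otherwise.

### 3.1 Stability and Generalization

Let $S^{(i)}$ be $S$ with $z_i$ replaced by an independent copy. An algorithm $A$ is on-average model $\epsilon$-stable [13] if $\frac1n\sum_i\mathbb E\|A(S)-A(S^{(i)})\|^2\le\epsilon^2$. Our lower bounds hold within the following class, on which $L$ equals the excess population risk.

**Definition 3.1.** The class $\mathcal P_m$ consists of all problems $(\ell,\mathbb P,w_0)$ as above, in any finite dimension, such that $L(w_0)\le1/m$ and some $w^*$ with $\|w_0-w^*\|\le2$ has $\ell(w^*;z)=0$ for all $z$.

A convex, $1$-smooth function $f$ on $\mathbb R^d$ satisfies
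$$f(w)\ge f(w')+\langle\nabla f(w'),w-w'\rangle+\tfrac12\|\nabla f(w)-\nabla f(w')\|^2.\tag{3.1}$$
The next lemma is a form of the smooth convex extension theorem [3, 19].

**Lemma 3.2 (Extension).** *Let $f$ be convex and $\alpha$-smooth on a convex set $D$. Let $D_0\subset D$ satisfy $w-(\nabla f(w)-\nabla f(w'))/\alpha\in D$ for all $w,w'\in D_0$. Then some convex, $\alpha$-smooth function on $\mathbb R^d$ has the same values and gradients as $f$ on $D_0$.*

*Proof.* Take $\alpha=1$, and write $g,g'$ for the gradients at $w,w'\in D_0$. Bounding $f(w-g+g')$ below by convexity at $w'$ and above by smoothness at $w$ gives (3.1) on $D_0$. Put
$$\phi(v)=\sup_{w'\in D_0}\big\{f(w')-\tfrac12\|g'\|^2+\langle g',v-w'+g'\rangle\big\}.$$
By (3.1), the supremum at $v=w-g$ is attained at $w'=w$, so $g\in\partial\phi(w-g)$. The Moreau envelope $\min_v\{\phi(v)+\frac12\|\cdot-v\|^2\}$ is convex and $1$-smooth, and at $w$ it has value $f(w)$ and gradient $g$. ∎

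### 3.2 The SVRG and SAGA Methods

We index iterates by the total number of steps. With independent uniform indices $i_t\in[n]$, both methods read
$$w_{t+1}=w_t-\eta\Big(\nabla\ell(w_t;z_{i_t})-\nabla\ell(w_{r(t,i_t)};z_{i_t})+\frac1n\sum_{j=1}^n\nabla\ell(w_{r(t,j)};z_j)\Big).\tag{3.2}$$

- **SVRG** ([12, Algorithm 1, option I]) runs in epochs of $m$ steps. The reference time $r(t,j)$ does not depend on $j$. It is $0$ in the first epoch, and in each later epoch it is one uniformly chosen time of the preceding epoch.
- **SAGA** ([12, Algorithm 2]) takes $r(t,j)$ to be the last time before $t$ at which $j$ was drawn, or $0$ if there is none. For SAGA we set $m=n$.

Let $\bar w_t=\frac1t\sum_{t'<t}w_{t'}$, and let $w_t^{(i)}$ be the iterates on $S^{(i)}$. Theorems 4.1, 5.1, 5.3 and 6.1–6.3 of [12], with their parameter $\gamma=1$, specialize as follows.

**Lemma 3.3 ([12]).** *Fix $\eta<1/2$. On $\mathcal P_m$, both methods satisfy*
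$$\mathbb E\|w_t-w_t^{(i)}\|^2\le C_\eta\Big(\frac1n+\frac t{n^2}\Big),\qquad \mathbb E[L(\bar w_t)]\le C_\eta\Big(\frac1t+\frac1n+\frac t{n^2}\Big),$$
*where $t$ is a multiple of $m$ in the case of SVRG.*

## 4 Lower Bounds for SVRG

**Technical Strategies.** Suppose that on a block $Y$ of coordinates the stochastic gradient is $g=PY$ for an orthogonal projection $P$. Suppose also that the reference gradient is nearly $-g$ and that the full gradient is much smaller. A step then changes $\|Y\|^2$, on average, by about
$$-2\eta\langle Y,g\rangle+\eta^2\|2g\|^2=(4\eta^2-2\eta)\|g\|^2,$$
which is positive exactly when $\eta>1/2$. Two projections can indeed send $Y$ to nearly opposite vectors: project onto the lines through $v\pm\varepsilon Y/\|Y\|$, where $v\perp Y$ is a unit vector.

We must realize this alternation with one convex loss. A *clock* coordinate tells the loss when to change sign. *Shadow* coordinates record the accumulated noise, so that the projections can follow $Y$. A *code* records $S$ and starts the growth in a block that only $S$ leaves unpenalized. These parts operate on separated scales, which keeps the loss jointly convex.

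**Theorem 4.1 (Lower bounds for SVRG).** *Fix $\eta>1/2$. There is $C=C(\eta)$ such that, for all sufficiently large $n$ and all $1\le m\le n\log n$, SVRG has the following behavior on some problem in $\mathcal P_m$.*

1). *The training errors satisfy $\sum_{t\ge0}\mathbb E[L_S(w_t)]\le C$. In particular, $\mathbb E[L_S(\bar w_t)]\le C/t$.*

2). *With probability at least $1-C/\log n$,*
$$\min\{L(w_t),L(\bar w_t)\}\ge(\log n)^{-C}\quad\text{for all }t\ge m(\log n)^C.$$

3). *For all $i$ and all $t\ge m(\log n)^C$, we have $\mathbb E\|w_t-w_t^{(i)}\|^2\ge(\log n)^{-C}$.*

It suffices to treat $1/2<\eta<7/12$ with a loss that is $(1+o(1))$-smooth. Indeed, given any $\eta>1/2$, build that loss for some $\eta_0\in(1/2,\min\{\eta,7/12\})$ and multiply it by $\eta_0/\eta$. The result is $1$-smooth for large $n$, and step size $\eta$ produces the same iterates.

Everything below is written for both methods, except the proof of Lemma 4.4 and part 1) of the theorem.

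### 4.1 The Construction

**Parameters.** Fix an integer $M\ge1$ with
$$\gamma:=\eta^2(4M-2)-2\eta M>0,$$
which is possible because $\eta>1/2$. Put
$$\Lambda=\log n,\quad J=M+2,\quad\theta=\Lambda^{-3J-11},\quad K=\Big\lceil\frac{32\Lambda}{\gamma\theta}\Big\rceil,\quad\varepsilon^2=\frac\theta m,\quad\delta=\frac m{K\Lambda}.$$
Let $\Delta=m$ for SVRG and $\Delta=\lceil3n\Lambda\rceil$ for SAGA. Let $t_k=kJ\Delta$ and $T=t_{K+1}+3\Delta$. We call the time intervals $[l\Delta,(l+1)\Delta)$ *rounds*, the intervals $(l\Delta-\delta,l\Delta)$ *zones*, and $[t_k,t_{k+1})$ *stage $k$*. A zone contains fewer than $\delta$ steps, and $T\varepsilon^2=O(\Lambda^2)$.

Constants in $O(\cdot)$ depend only on $\eta$. Let $\nu=K^{-c_0}$, and let $O^*(\cdot)$ hide a power of $K$ whose exponent does not depend on $c_0$. We choose the constant $c_0$ last, so that each $O^*(\nu)$ below is smaller than any required fixed power of $1/K$. Finally, put
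$$\lambda=\frac\nu m,\qquad\kappa_j=\frac{\nu^{4j}}{\sqrt m},\qquad\rho=\kappa_{M+2},\qquad R=\frac{\rho}{\varepsilon\Lambda^5},\qquad\zeta=n^3R\exp(-K\gamma\theta/2).$$
Then $T/m$, $1/\nu$ and $1/R$ are polylogarithmic in $n$, and $\zeta\le n^{-13}$.

**Coordinates.** Let $\mathbb P$ be uniform on $\mathcal Z=[n^3]$, and let $\mathcal A$ be the family of $n$-element subsets of $\mathcal Z$. The model is $w=(q,Y)$. The control part $q$ consists of:

- a clock $x\in\mathbb R$ and a code $p\in\mathbb R^{\mathcal Z}$;
- shadows $b_{k,z}$ for $k\in[K]$ and $z\in\mathcal Z$, normalized as $\hat b_{k,z}=b_{k,z}/\kappa_{M+1}$;
- for SAGA only, counters $c_{k,j,z}$ for $j\in[M]$, normalized as $\hat c_{k,j,z}=c_{k,j,z}/\kappa_j$.

Define nested spaces by $V_0=\mathbb R$ and $V_k=V_{k-1}\oplus\bigoplus_{z\in\mathcal Z}V_{k-1}$. Then $Y=(Y_A)_{A\in\mathcal A}$ with $Y_A\in V_K$. In each block, $Y_{<k}$ denotes the component in $V_{k-1}$, and $U_{k,z}$ the component in the $z$-th new copy of $V_{k-1}$ inside $V_k$. A superscript $z$ means that only the blocks $A\ni z$ are kept.

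The initial point has $p_0=n^{-2}\mathbf 1$ and all other coordinates zero. The point $w^*$ has $x=1$ and all other coordinates zero.

**Switches.** Fix a smooth $\beta:\mathbb R\to[0,1]$ that is $0$ on $(-\infty,1/8]$ and $1$ on $[1/4,\infty)$. Put
$$\tau(x)=\frac x{\eta\lambda},\qquad H_t=\beta\Big(\frac{\tau(x)-t+\delta}\delta\Big),\qquad\chi_0=1-H_{2\Delta},\qquad\omega=1-H_{t_{K+1}+\Delta}.$$
Fix $z$ and suppress it in the notation. For $k\in[K]$, let $\beta_{k,0}=H_{t_k+\Delta}$, and for $j\in[M]$ let
$$\beta_{k,j}=H_{t_k+(j+1)\Delta}\ \text{ for SVRG},\qquad\beta_{k,j}=\beta(\hat c_{k,j})\ \text{ for SAGA}.$$
Define
$$\chi_k=\omega(\beta_{k,0}-\beta_{k,M}),\qquad\sigma_k=\sum_{j=1}^M(-1)^j(\beta_{k,j-1}-\beta_{k,j}),\qquad s_k=\Lambda^3\varphi(\hat b_k/\Lambda^3)-\sigma_k,$$
where $\varphi$ is a fixed smooth, compactly supported function that is the identity on $[-1,1]$. For $A\in\mathcal A$, put
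$$p^A=p_0-\eta n^{-5}(\mathbf 1+\mathbf 1_A/n),\qquad\Gamma_A(p)=1-\beta(n^6\|p-p^A\|).$$
The $\Gamma_A$ have disjoint supports. Hence the first and second derivatives of $\Gamma=(\Gamma_A)_A$ have norms $O(n^6)$ and $O(n^{12})$.

**The loss.** With $\iota(u)=\nu^{-2}\sin(\nu^2u)$, let
$$f_z(q,Y^z)=Q_z+\Phi_z+\frac12\sum_{k=0}^K\|G_k\|^2,$$
where
$$\begin{aligned}
Q_z&=\frac\lambda2(1-x)_+^2+\frac{\|p\|^2+p_z^2}{2n^3}+\frac\nu2\sum_{k}\Big(b_k^2+\sum_jc_{k,j}^2\Big),\\
\Phi_z&=\sum_k\Big(\kappa_{M+1}^2\,\chi_k^2\sigma_k\,\iota(\hat b_k)-\sum_j\kappa_j^2\,\omega\beta_{k,j-1}\,\iota(\hat c_{k,j})\Big),\\
G_0&=n^{-3/2}\chi_0\big(Y^z_{<1}-\zeta\Gamma^z(p)\big),\\
G_k&=\chi_k\big(U^z_{k,z}-\varepsilon s_kY^z_{<k},\ \ \varepsilon\sqrt\theta\,Y^z_{<k}\big)\qquad(k\ge1).
\end{aligned}$$
For SVRG the counter terms are omitted. Let
$$\mathcal D=\{w:\ \varepsilon\|Y\|\le\rho\text{ and }\|U_{k,z}\|\le\rho\text{ for all }k,z\}.$$
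This set places no restriction on $q$.

**Lemma 4.2 (Convexity and smoothness).** *There is a nonnegative, convex, $(1+o(1))$-smooth function $\tilde f_z(q,Y^z)$ with the same values and gradients as $f_z$ on $\mathcal D$.*

*Proof.* On $\mathcal D$ we have $\|\nabla_Yf_z\|=O^*(\rho)$. Enlarge $\mathcal D$ in the $Y$ variables by a ball of twice this radius. On the resulting convex set $D$, we still have $\varepsilon\|Y\|,\|U_{k,z}\|=O^*(\rho)$, and in particular $\|Y\|\le1/2$. We bound the Hessian on $D$.

For $x\ge\lambda T=O^*(\nu)$ we have $f_z=Q_z$, which is convex and $\nu$-smooth. So assume $x<1/2$. Fix a direction $(\mathrm dq,\mathrm dY)$, write $\mathrm d$ and $\mathrm d^2$ for derivatives along it, and put $N^2=\mathrm d^2Q_z$.

Assign level $j$ to $c_{k,j}$ and level $M+1$ to $b_k$. Say that a function $F$ has level $j$ if it depends only on $x$ and on coordinates of level at most $j$, and if $F$ and its first two derivatives in $x/\nu$ and the normalized coordinates are $O^*(1)$. For such $F$,
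$$|\mathrm dF|=O^*(\nu^{-3/2}\kappa_j^{-1})N,\qquad|\mathrm d^2F|=O^*(\nu^{-3}\kappa_j^{-2})N^2.\tag{4.1}$$
Each $H_t$ has level $0$, because $\nu/(\lambda\delta)=K\Lambda$. Hence $\beta_{k,j}$ has level $j$, the functions $\chi_k,\sigma_k$ have level $M$, and $s_k$ has level $M+1$.

Each term of $\Phi_z$ has the form $\kappa_j^2\iota(c/\kappa_j)F$, with $c$ of level $j$ and $F$ of level $j-1$. Since $|\iota|\le\nu^{-2}$, $|\iota'|\le1$, $|\iota''|\le\nu^2$ and $|\mathrm dc|\le\nu^{-1/2}N$, its second derivative is
$$\iota''F\,(\mathrm dc)^2+2\kappa_j\iota'\,\mathrm dc\,\mathrm dF+\kappa_j^2\iota\,\mathrm d^2F=O^*(\nu+\nu^2+\nu^3)N^2.$$

For $k\ge1$, write $G_k=\chi_kB(s_k)Y$, where the linear map $B(s)$ is affine in $s$. Put $\psi_k=\|\chi_kB\,\mathrm dY\|$. We have $\|B'v\|\le\theta^{-1/2}\|Bv\|$ for all $v$, and $\|BY\|=O^*(\rho)$. Since $\rho/\kappa_{M+1}=\nu^4$, the product rule and (4.1) give
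$$\|\mathrm dG_k\|=\psi_k+O^*(\nu^{5/2})N,\qquad\langle G_k,\mathrm d^2G_k\rangle=O^*(\nu^{5/2})\psi_kN+O^*(\nu^5)N^2.$$
In the second estimate, the factor $\chi_k$ of $G_k$ combines with $B\,\mathrm dY$ to produce $\psi_k$.

For $k=0$, put $\psi_0=n^{-3/2}\chi_0\|\mathrm dY^z_{<1}\|$. Use (4.1), $\|Y^z_{<1}-\zeta\Gamma^z\|\le1$, $\zeta\le n^{-13}$ and $\|\mathrm dp\|\le n^{3/2}N$. The same calculation gives
$$\|\mathrm dG_0\|=\psi_0+O(n^{-1/2})N,\qquad\langle G_0,\mathrm d^2G_0\rangle=O(n^{-1/2})(\psi_0N+N^2).$$
Altogether,
$$\mathrm d^2f_z=(1+O^*(\nu))\Big(N^2+\sum_{k=0}^K\psi_k^2\Big)\ge0.$$

For the upper bound, $N^2\le\nu\|\mathrm dq\|^2$. The components $U_{k,z}$ occupy disjoint coordinates and $|s_k|=O(\Lambda^3)$, so
$$\Big(\sum_{k\ge0}\psi_k^2\Big)^{1/2}\le\Big(1+n^{-3/2}+O(\varepsilon\Lambda^3)\Big(\sum_{k\ge1}\chi_k^2\Big)^{1/2}\Big)\|\mathrm dY\|.$$
For SVRG, at most one $\chi_k$ with $k\ge1$ is nonzero at any point. For SAGA, $\varepsilon^2\Lambda^6K=o(1)$. In both cases the factor is $1+o(1)$.

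Lemma 3.2 now gives $\tilde f_z$. Its value and gradient vanish at $w^*\in\mathcal D$, so it is nonnegative. ∎

We define
$$\ell(w;z)=\tilde f_z(q,Y^z)+\frac12\sum_{A\not\ni z}\|Y_A\|^2.\tag{4.2}$$
The two terms use disjoint variables, so $\ell$ is $(1+o(1))$-smooth. Moreover, $\ell(w^*;z)=0$, $\|w_0-w^*\|^2=1+1/n$, and $\ell(w_0;z)=\lambda/2+O(n^{-4})\le1/m$.

### 4.2 Analysis of the Trajectory

Write the $Y$ part of (3.2) as $Y_{t+1}=Y_t-\eta(g_t-d_t)$, where $g_t=\nabla_Y\ell(w_t;z_{i_t})$ and $d_t$ is the zero-mean correction, as in [12]. Let $X_t=\langle Y_t,d_t\rangle/\|Y_t\|^2$ if $Y_t\ne0$ and this ratio has absolute value at most $\varepsilon^2\Lambda^3$ for every possible value of $i_t$. Otherwise let $X_t=0$. The $X_t$ are martingale differences.

Let $\mathcal E$ be the event on which the following hold.

- **(E1)** The examples are distinct, so that we may regard $S$ as a member of $\mathcal A$.
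- **(E2)** In each round before $T$, each index is drawn at most $\Lambda^2$ times.
- **(E3)** For SVRG, no reference time used before $T$ lies in a zone. For SAGA, each index is drawn in each round before $T$, and $i_1$ is not drawn again in the next $n/\Lambda$ steps.
- **(E4)** $|\sum_{t_1\le t'<t}X_{t'}|\le1/\Lambda$ for all $t\le T$.

There are $O(K)$ rounds before $T$. By union bounds, (E1) fails with probability at most $1/n$, and (E2) with probability $O(nK)(12/\Lambda)^{\Lambda^2}$. Condition (E3) fails with probability $O(K\delta/m)$ for SVRG and $O(K/n^2+1/\Lambda)$ for SAGA. By Kolmogorov's inequality, (E4) fails with probability at most $T\varepsilon^4\Lambda^8=O(\theta\Lambda^{10})$. Hence $\Pr(\mathcal E)\ge1-O(1/\Lambda)$.

We work on $\mathcal E$. Up to time $T$, every reference time then lies in the current or the preceding round. Let $t^*$ be the first time with $w_t\notin\mathcal D$. Until we show that $t^*>T$, statements about iterates refer to $t\le\min\{t^*,T\}$. These iterates use only gradients at points of $\mathcal D$, where $\nabla\tilde f_z=\nabla f_z$.

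For an example $z=z_j$, say that a scalar sequence $u_t$ is *driven by* $h_t$ if
$$u_{t+1}=u_t-\eta\Big(\mathbf 1\{i_t=j\}(h_t-h_{r(t,j)})+\tfrac1nh_{r(t,j)}\Big).\tag{4.3}$$
This is (3.2) for a coordinate on which only example $z$ depends. By (E2), such a sequence moves by at most $3\Lambda^2\max|h|$ in one round.

**Lemma 4.3 (Control coordinates).**

1). *We have $|\tau(x_t)-t|\le\delta/8$. Hence $H_{t'}(x_t)=1$ for $t\ge t'$, and $H_{t'}(x_t)=0$ for $t\le t'-\delta$.*

2). *We have $\Gamma_A(p_t)=\mathbf 1\{t=1,\,A=S\}$, and $Y_t$ is supported on the block $S$.*

3). *For $z\in S$, $\hat b_k$ is driven by $\chi_k^2\sigma_k+O^*(\nu)$, and $\hat c_{k,j}$ is driven by $-\omega\beta_{k,j-1}+O^*(\nu)$.*

*Proof.* 1). On $\mathcal D$, the terms other than $Q_z$ contribute
$$O^*(\kappa_1^2\nu^{-3}+\rho^2/\nu+n^{-3}/\nu)=O^*(\nu\lambda)$$
to $\partial_xf_z$. By induction, $|x_t|\le4\lambda T=O^*(\nu)$. Each of the three gradient terms in (3.2) therefore has clock component $-\lambda(1+O^*(\nu))$. Thus $|\tau(x_t)-t|=O^*(\nu)T\le\delta/8$, since $T/\delta=O^*(1)$.

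2). The first step uses the full gradient, so $p_1=p^S$. Fix $z'\notin S$. As long as $\nabla\Gamma$ has vanished along the trajectory, every example has partial derivative $n^{-3}p_{z'}$ in this coordinate. Since $Tn^{-3}=o(1)$, the coordinate decreases by $\eta n^{-5}(1+o(1))$ at each step. On the support of any $\Gamma_A$, it equals $n^{-2}-\eta n^{-5}(1+o(1))$. So $p_t$ lies outside all these supports for $t\ne1$. Since $\Gamma$ is constant near $p^S$, the gradient $\nabla\Gamma$ keeps vanishing. Finally, the gradient in block $A$ is zero whenever $Y_A=0$ and $\Gamma_A=0$.

3). The drive of a normalized coordinate of level $j$ is the partial derivative of $f_z$ divided by $\kappa_j$. The terms of $\Phi_z$ of higher level and the terms $\|G_k\|^2$ contribute $O^*(\nu^6)$ to it. So $\hat b_k$ is driven by
$$\chi_k^2\sigma_k\cos(\nu^2\hat b_k)+\nu\hat b_k+O^*(\nu^6).$$
By induction this is $O(1)$ and $|\hat b_k|=O(K\Lambda^2)$, which proves the claim. The same argument applies to $\hat c_{k,j}$. ∎

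The next lemma collects the facts that depend on the rule for choosing reference points. For a step $t$ in stage $k\in[K]$, define its *ideal gain*
$$I_t=\eta^2\big((\chi_k^2\sigma_k)(w_t)-(\chi_k^2\sigma_k)(w_{r(t,i_t)})\big)^2-2\eta\,(\chi_k^2\sigma_k^2)(w_t),$$
where the switches are those of the example $z_{i_t}$.

**Lemma 4.4 (Reference points).** *Let $k\in[K]$ and $z\in S$.*

1). *We have $\chi_k(w_t)=0$ unless $t_k+\Delta-\delta<t<t_{k+1}-\Delta$. The ideal gains of a completed stage sum to $\gamma m+O(\delta)$.*

2). *We have $\|Y_t\|\le\Lambda^2n^{-3}\zeta$ for $t\le t_1$, and $\|Y_{t_1}\|\ge\Lambda^{-2}n^{-3}\zeta$.*

3). *Suppose that $e_t$ is driven by $\chi_k^2(w_t)e_t+\xi_t$ in stage $k$, with $|e_{t_k}|\le\xi$. If $|\xi_{t'}|\le\xi$ for $t_k-\Delta\le t'<t$, where $t_k\le t\le t_{k+1}$, then $|e_t|\le\Lambda^{3J}\xi$.*

4). *If $t^*>T$, then $\omega(x_t)=\chi_0(x_t)=0$ and $Y_t=Y_T$ for all $t\ge T$.*

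*Proof for SVRG.* 1). The support claim follows from Lemma 4.3. Number the rounds of the stage $0,\dots,M+1$. Outside the zones, $(\chi_k,\sigma_k)=(1,(-1)^l)$ in round $l\in[M]$, and $\chi_k=0$ in the other rounds. By (E3), outside the zones $I_t$ equals $0$ in round $0$, $\eta^2-2\eta$ in round $1$, $4\eta^2-2\eta$ in rounds $2,\dots,M$, and $\eta^2$ in round $M+1$. These values sum to $\gamma$. The zones contain $O(\delta)$ steps, each with $I_t=O(1)$.

2). In stage $0$, only the $V_0$ coordinate $y$ of block $S$ moves. Its partial derivative $n^{-3}\chi_0^2(y_t-\zeta\mathbf 1\{t=1\})$ is the same for all training examples, so the correction cancels. Thus $y_t=\eta n^{-3}\zeta(1-o(1))$ for $2\le t\le t_1$.

3). At the start of a round, let $E$ be the maximum of $\xi$ and the values of $|e|$ so far in the stage. The reference drive has absolute value at most $2E$. Since $0\le1-\eta\chi_k^2\le1$, a draw of $z$ increases $|e|$ by at most $3E$. Any other step increases it by at most $2E/n$. Each of the $J$ rounds therefore multiplies $E$ by at most $1+3\Lambda^2+2\Lambda\le\Lambda^3$.

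4). At time $T$, we have $\omega=\chi_0=0$ at the current and reference points. While this persists, $Y$ does not move, the iterate stays in $\mathcal D$, and $x_{t+1}=x_t+\eta\lambda(1-x_t)_+\ge x_t$. So it persists forever. ∎

**Lemma 4.5 (Amplification).** *We have $t^*>T$ and $\|Y_T\|\ge R/(2\Lambda^2)$. Moreover, $\|Y_t\|\le2\|Y_T\|$ for all $t\le T$.*

*Proof.* **Reduction to scalars.** Fix a stage $k\in[K]$, put $Y^\circ=Y_{t_k}$, and drop $k$ from $\chi,\sigma,s$. By part 1) of Lemma 4.4, all reference gradients in $Y$ vanish at time $t_k$, and only $G_k$ acts on $Y$ during the stage. By induction, $Y^\circ$ lies in the subspace $V_{k-1}$ of block $S$, and throughout the stage
$$Y_{<k}=aY^\circ,\qquad U_{k,z}=\varepsilon u_zY^\circ\quad(z\in S),$$
with all other components zero. The scalars start at $a=1$ and $u_z=0$. With $h_z=\chi^2(u_z-sa)$, the gradient of example $z$ has the components
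$$\varepsilon h_zY^\circ\ \text{ in }U_{k,z},\qquad\varepsilon^2(\theta\chi^2a-sh_z)Y^\circ\ \text{ in }Y_{<k}.\tag{4.4}$$
In particular, $u_z$ is driven by $h_z$.

**Tracking.** By Lemmas 4.3 and 4.4, $\hat b_{k,z}$ is $O^*(\nu)$ at time $t_k$ and $O(\Lambda^2)$ during the stage. Hence $s=\hat b_{k,z}-\sigma=O(\Lambda^2)$. Put $e_z=u_z-\hat b_{k,z}$, so that
$$u_z-sa=\sigma+e_z+s(1-a).$$

Suppose that $|a-1|\le\theta\Lambda^4$ and $\max_z|e_z|\le1$ up to some time. Then $h_z=O(1)$ up to that time. The stage has $O(m\Lambda)$ steps, so (4.4) gives $|a-1|=O(\theta\Lambda^3)$ at the next time. Also, $e_z$ is driven by $\chi^2e_z+\xi_t$, where
$$|\xi_t|\le|s(1-a)|+O^*(\nu)\le\theta\Lambda^7.$$
Part 3) of Lemma 4.4 gives $|e_z|\le\theta\Lambda^{3J+7}=\Lambda^{-4}$ at the next time. This closes the induction. Throughout the stage,
$$a=1+O(\theta\Lambda^3),\qquad u_z=O(\Lambda^2),\qquad u_z-sa=\sigma+O(\Lambda^{-4}).\tag{4.5}$$

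A step changes $\sum_z|u_z|$ by $O(1)$, so $\varepsilon^2\sum_zu_z^2=O(\varepsilon^2\cdot m\Lambda\cdot\Lambda^2)$. Therefore
$$\|Y_t\|^2=(1+O(\theta\Lambda^3))\|Y^\circ\|^2.\tag{4.6}$$

**Growth.** By (4.4) and (4.5),
$$\langle Y_t,g_t\rangle=\varepsilon^2\chi^2\big((u_z-sa)^2+\theta a^2\big)\|Y^\circ\|^2=\varepsilon^2\big(\chi^2\sigma^2+O(\Lambda^{-4})\big)\|Y^\circ\|^2,$$
where $z=z_{i_t}$. The components $U_{k,z}$ of different examples are orthogonal. Hence $g_t-d_t$ consists of the vector $\varepsilon\big(h_z(w_t)-h_z(w_{r(t,i_t)})\big)Y^\circ$ in $U_{k,z}$, plus a remainder of norm $O(\varepsilon n^{-1/2}+\varepsilon^2\Lambda^2)\|Y^\circ\|$.

Every reference gradient has inner product $O(\varepsilon^2\Lambda^2)\|Y^\circ\|^2$ with $Y_t$, so the truncation in $X_t$ is inactive. Expanding the square and using (4.5) and (4.6), we obtain
$$\frac{\|Y_{t+1}\|^2}{\|Y_t\|^2}=1+\varepsilon^2\big(I_t+O(\Lambda^{-4})\big)+2\eta X_t.$$
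Take logarithms. The second-order term is $O(\varepsilon^4\Lambda^6)=O(\varepsilon^2\Lambda^{-4})$. Summing over $k$ completed stages, with part 1) of Lemma 4.4 and (E4), gives
$$\log\frac{\|Y_{t_{k+1}}\|^2}{\|Y_{t_1}\|^2}=k\gamma\theta+O\big(K\delta\varepsilon^2+T\varepsilon^2\Lambda^{-4}+\Lambda^{-1}\big)=k\gamma\theta+O(1/\Lambda).\tag{4.7}$$

**No exit.** The vector $Y$ is constant between $t_{K+1}$ and $T$. By (4.6), (4.7) and part 2) of Lemma 4.4, $\|Y_t\|\le2\Lambda^2R$ for all $t\le\min\{t^*,T\}$.

During stage $k$, we have $\|U_{k,z}\|=O(\varepsilon\Lambda^2)\|Y_{<k}\|$. Later stages multiply the whole $V_k$ component by a scalar, so this relation persists. Thus $\|U_{k,z}\|=O(\varepsilon\Lambda^4R)=O(\rho/\Lambda)$, and $\varepsilon\|Y_t\|\le\rho$. Every iterate up to time $\min\{t^*,T\}$ lies in $\mathcal D$, which means $t^*>T$.

Finally, (4.7) gives $\|Y_T\|=(1+o(1))\exp(K\gamma\theta/2)\|Y_{t_1}\|\ge R/(2\Lambda^2)$. The bound $\|Y_t\|\le2\|Y_T\|$ follows from (4.6), (4.7) and part 2) of Lemma 4.4. ∎

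*Proof of Theorem 4.1.* On $\mathcal E$, we have $Y_t=Y_T$ for all $t\ge T$, and this vector lies in block $S$. For $t\ge6T$, the $Y$ part of $\bar w_t$ has norm at least $\frac56\|Y_T\|-\frac26\|Y_T\|=\frac12\|Y_T\|$. A fresh example lies outside $S$ with probability $1-n^{-2}$. By (4.2),
$$\min\{L(w_t),L(\bar w_t)\}\ge\frac{1-n^{-2}}8\|Y_T\|^2\ge\frac{R^2}{64\Lambda^4}\qquad(t\ge6T).$$
This proves part 2).

With probability $1-O(1/\Lambda)$, the event $\mathcal E$ holds for both $S$ and $S^{(i)}$, and these two sets differ. The two runs then occupy different blocks of $Y$. Hence $\|w_t-w_t^{(i)}\|\ge R/(2\Lambda^2)$ for $t\ge T$, which proves part 3).

For part 1), the product of the step size and the smoothness bound lies in $[1/2,7/12]$ for large $n$. The claim follows from Theorem 5.1 below, with $w_S=w^*$. ∎

### 4.3 Discussion with Existing Work

Theorem 4.1 of [12] states that, for $\eta\le1/2$ and $t$ a multiple of $m$,
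$$\mathbb E\|w_t-w_t^{(i)}\|^2\lesssim\frac{m\eta^2}nL(w_0)+\frac{(1+t/n)\eta^2}n\sum_{t'<t}\mathbb E[L_S(w_{t'})].$$
On our instance at $t=m\lceil(\log n)^C\rceil$, the right side is $\widetilde O(1/n)$, while the left side is at least $(\log n)^{-C}$. So the inequality cannot be extended to any fixed $\eta>1/2$, even at the cost of a factor $n^{0.99}$. Since we also bound the population risk from below, no other proof technique can recover the risk bound of Lemma 3.3 there.

## 5 Convergence Analysis of SVRG Above the Threshold

We now show that SVRG still optimizes at step sizes where it can overfit. Besides the distance to a minimizer, used in [12], our Lyapunov function contains the distance to the reference point.

**Theorem 5.1 (Optimization error).** *Let each $\ell(\cdot;z_j)$ be convex and $1$-smooth. Let $w_S$ minimize $L_S$, and put $F=L_S-L_S(w_S)$. If $1/2\le\eta\le7/12$, then for every $m\ge1$ SVRG satisfies*
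$$\sum_{t\ge0}\mathbb E[F(w_t)]\le\frac{17}\eta\big(\|w_0-w_S\|^2+4\eta mF(w_0)\big).$$

*Proof.* The notation in this proof is independent of Section 4. Let $G(x)=(\nabla\ell(x;z_j)-\nabla\ell(w_S;z_j))_{j\in[n]}$, with the inner product averaged over $j$. Every such tuple $g$ splits orthogonally into its mean $\bar g$ and its centered part $\tilde g$. Put $E(x)=F(x)-\frac12\|G(x)\|^2$. Averaging (3.1) over the examples gives $E\ge0$ and
$$\langle\nabla F(x),x-y\rangle\ge E(x)-E(y)+\langle G(x),G(x)-G(y)\rangle.$$

Consider an epoch $x_0,\dots,x_m$ with reference point $w$. Put $g_k=G(x_k)$, $h=G(w)$ and $E_k=E(x_k)$. The second moment of the gradient estimator is $V_k=\|\bar g_k\|^2+\|\tilde g_k-\tilde h\|^2$. All inequalities below hold in expectation. For any $y$ determined before step $k$,
$$\|x_{k+1}-y\|^2-\|x_k-y\|^2\le2\eta\big(E(y)-E_k-\langle g_k,g_k-G(y)\rangle\big)+\eta^2V_k.\tag{5.1}$$

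Sum (5.1) over $0\le k<m$, first with $y=w_S$ and then with $y=w$. In the second case, bound $\|x_m-w\|^2$ below by the variance of the last step. This gives
$$\|x_m-w_S\|^2-\|x_0-w_S\|^2\le\sum_k\big(-2\eta E_k-2\eta\|g_k\|^2+\eta^2V_k\big),\tag{5.2}$$
$$\eta^2\|\tilde g_{m-1}-\tilde h\|^2-\|x_0-w\|^2\le\sum_k\big(2\eta(E(w)-E_k)-2\eta\langle g_k,g_k-h\rangle+\eta^2V_k\big).\tag{5.3}$$
Next take $y=x_s$, sum over $s\le k<m$, and average over $0\le s<m$. With $\tau_k=(k+\frac12)/m$ and $\mu=\frac1m\sum_kg_k$,
$$\frac1m\sum_s\|x_m-x_s\|^2\le\sum_k\Big(2\eta(1-2\tau_k)E_k-2\eta\tau_k\|g_k\|^2+\eta^2\frac{k+1}mV_k\Big)+\eta m\|\mu\|^2.\tag{5.4}$$

Let $c=5\eta-1-\eta/m\in[1,2]$, and define
$$P=\|x_0-w_S\|^2+\|x_0-w\|^2+\eta m\big(2E(w)+\|\bar h\|^2+c\|\tilde h\|^2\big).$$
Let $P^+$ be its value at the start of the next epoch. We bound $P^+-P$ by adding (5.2)–(5.4). The terms in $E(w)$ cancel, and $E_k$ has coefficient $-4\eta\tau_k\le0$.

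For the mean parts, use $2\langle\bar g_k,\bar h\rangle\le\|\bar g_k\|^2+\|\bar h\|^2$. For the centered parts, the weight of $\eta^2\|\tilde g_k-\tilde h\|^2$ is $2+\pi_k$, where $\pi_k=(k+1)/m$ for $k<m-1$ and $\pi_{m-1}=0$. Since $\eta(2+\pi_k)\ge1$,
$$\eta(2+\pi_k)\|\tilde g_k-\tilde h\|^2+2\langle\tilde g_k,\tilde h\rangle\le\big(2\eta(2+\pi_k)-1\big)\big(\|\tilde g_k\|^2+\|\tilde h\|^2\big).$$
The coefficient on the right averages to $c$, so all terms in $h$ cancel. Using $\pi_k\le\tau_k+\frac1{2m}$ and $\frac{k+1}m\le\tau_k+\frac12$, we obtain
$$\frac{P^+-P}\eta\le m\|\mu\|^2-\sum_k\big(a_k\|\bar g_k\|^2+b_k\|\tilde g_k\|^2\big),$$
where
$$a_k=2-\tfrac52\eta+(2-\eta)\tau_k\ge\frac{13+34\tau_k}{24},\qquad b_k=6-9\eta+2(1-\eta)\tau_k\ge\frac{9+10\tau_k}{12}.$$

The midpoint rule underestimates the integral of a convex function, so
$$\frac1m\sum_k\frac1{a_k}\le\frac{12}{17}\log\frac{47}{13}<\frac{11}{12},\qquad\frac1m\sum_k\frac1{b_k}\le\frac65\log\frac{19}9<\frac{11}{12}.$$
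By the Cauchy–Schwarz inequality, $m\|\mu\|^2\le\frac{11}{12}\sum_k(a_k\|\bar g_k\|^2+b_k\|\tilde g_k\|^2)$. Since $a_k,b_k\ge1/2$, it follows that $P^+-P\le-\frac\eta{24}\sum_k\|g_k\|^2$.

Initially $P\le B:=\|w_0-w_S\|^2+4\eta mF(w_0)$. Hence $\eta\sum_t\|G(w_t)\|^2\le24B$. Finally, sum (5.2) over all epochs and use $V_k\le2\|g_k\|^2+2\|h\|^2$:
$$2\eta\sum_tF(w_t)\le\|w_0-w_S\|^2+2\eta^2m\|G(w_0)\|^2+(4\eta-1)\,\eta\sum_t\|G(w_t)\|^2\le33B.\qquad∎$$

**Corollary 5.2 (Exact threshold).** *Fix $\eta>0$ and $a\in(0,1/2)$. Let $m\le n\log n$, and let $t\in[n^{1+a},n^{2-a}]$ be a multiple of $m$. For SVRG and all large $n$,*
$$\sup_{\mathcal P_m}\mathbb E[L(\bar w_t)]\ \begin{cases}\le C_\eta\,t/n^2&\text{if }\eta\le1/2,\\ \ge(\log n)^{-C_\eta}&\text{if }\eta>1/2.\end{cases}$$
*By contrast, $\sup_{\mathcal P_m}\mathbb E[L_S(\bar w_t)]\le C_\eta/t$ for every $\eta\le7/12$.*

*Proof.* The lower bound is Theorem 4.1, and the upper bound for $\eta<1/2$ is Lemma 3.3. The proof of [12, Theorem 5.3] uses the strict inequality only to bound the sum of the training errors. Theorem 5.1 supplies that bound at $\eta=1/2$. The last claim follows from Theorem 5.1 and [12, Theorem 5.1]. ∎

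## 6 Extension to SAGA

SAGA updates each reference point at its own random times, so a common clock cannot tell the loss when to change sign. The counters $c_{k,j,z}$ solve this problem. They record how often $z$ has been drawn in stage $k$, and the sign alternates from one draw to the next.

**Theorem 6.1 (Lower bounds for SAGA).** *Fix $\eta>1/2$. For all sufficiently large $n$, there is a problem in $\mathcal P_n$ on which SAGA satisfies parts 2) and 3) of Theorem 4.1 with $m=n$. Moreover, with probability at least $1-C/\log n$, we have $\sum_tL_S(w_t)<\infty$, so that $L_S(w_t)\to0$ and $L_S(\bar w_t)\to0$.*

*Proof.* We first prove the four parts of Lemma 4.4 for SAGA. Let $y_{t,j}=\nabla\ell(w_{r(t,j)};z_j)$ be the stored gradients. Telescoping (3.2) gives
$$w_t=w_0-\eta\sum_j(y_{t,j}-y_{0,j})-\frac\eta n\sum_{t'<t}\sum_jy_{t',j}.\tag{6.1}$$

1). Fix $z\in S$ and $j\in[M]$. Let $B_t\in[0,1]$ be the value of $\omega\beta_{k,j-1}$ at the reference point of $z$ at time $t$, so that $B_0=0$. By (6.1) and Lemma 4.3,
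$$\hat c_{k,j}=\eta B_t+\frac\eta n\sum_{t'<t}B_{t'}+O^*(\nu)\quad\text{at time }t.\tag{6.2}$$
Up to time $t_{K+1}$ we have $\omega=1$. So $\beta_{k,j}=0$ as long as all earlier draws of $z$ saw $\beta_{k,j-1}=0$. Also, $\beta_{k,j}=1$ whenever the latest draw saw $\beta_{k,j-1}=1$.

By induction on $j$, all these switches vanish up to time $t_k+\Delta-\delta$, and $\beta_{k,j}=1$ once $z$ has been drawn $j$ times from time $t_k+\Delta$ on. By (E3), all of them equal $1$ throughout the last round of the stage. From $t_{k+1}$ on, the sum in (6.2) is at least $\Delta$. This keeps the switches at $1$ up to time $T$, even when $\omega$ decreases. The support claim follows.

Suppose $z$ is not drawn in the zone before $t_k+\Delta$. Then its $l$-th draw from that time on sees $(\chi_k,\sigma_k)=(1,(-1)^l)$ for $l\le M$, and all its other draws see $\chi_k=0$. Its $(M+1)$-th draw occurs within the stage. The ideal gains of its draws therefore sum to
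$$\eta^2+4\eta^2(M-1)+\eta^2-2\eta M=\gamma.$$
At most $\delta$ examples are drawn in the zone. They account for at most $(M+2)\delta$ steps with $I_t\ne0$, and each such $I_t$ is $O(1)$. The total is $\gamma n+O(\delta)$.

2). The gradient $-n^{-3}\zeta$ computed at time $1$ stays in the table for $W$ steps, where $n/\Lambda\le W\le2\Delta$ by (E3). By (6.1), it contributes at most $\eta n^{-3}\zeta(1+W/n)$ to the $V_0$ coordinate of block $S$ at any time. It contributes exactly $\eta n^{-3}\zeta W/n$ at time $t_1$. All other gradients together contribute at most $3t_1n^{-3}\max_{t\le t_1}\|Y_t\|$. Since $t_1n^{-3}=O(\Lambda/n^2)$, both bounds follow.

3). Let $v_t$ be the stored drive of $e_t$, and put $Z_t=|e_t|+\eta|v_t|$, so that $Z_{t_k}\le2\xi$. At a draw of $z$,
$$e_{t+1}=(1-\eta\chi_k^2)e_t-\eta\xi_t+\eta(1-1/n)v_t,\qquad v_{t+1}=\chi_k^2e_t+\xi_t.$$
Hence $Z_{t+1}\le Z_t+2\xi$.

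A wait of $W$ steps between draws adds at most $\eta|v|W/n$ to $Z$. If the preceding draw saw $\chi_k=0$, this is at most $\xi W/n$. Otherwise, we bound its effect by a factor $1+W/n$. The waits contained in the zone before $t_k+\Delta$ have total length at most $\delta\le n$, so their factors multiply to at most $3$. At most $M+1$ other waits follow a draw with $\chi_k\ne0$, and each has factor $O(\Lambda)$. The additive terms total $O(\Lambda^2)\xi$ by (E2). Thus $Z_t=O(\Lambda^{M+3})\xi\le\Lambda^{3J}\xi$.

4). At time $T$, we have $\omega=\chi_0=0$ at the current point and at all reference points. While this persists, $Y$ is constant and all stored clock gradients lie in $[-\lambda,0]$. By (6.1), $x_t\ge x_T-\eta\lambda n$. So $\tau(x_t)\ge T-\delta-n\ge t_{K+1}+\Delta$, and the condition persists forever.

Lemma 4.5 and the proof of parts 2) and 3) of Theorem 4.1 now apply without change.

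It remains to bound the training error. On $\mathcal E$ and after time $T$, we have $\ell(w_t;z)=Q_z(q_t)$ for all $z\in S$, and $q_t$ follows SAGA on the functions $Q_z$. These are convex and $\nu$-smooth, and they vanish at the control part $q^*$ of $w^*$. Put
$$\Psi_t=\|q_t-q^*\|^2+2\eta^2\sum_j\|y_{t,j}\|^2.$$
Since $\eta\le1/(4\nu)$, the one-step inequality in the proof of [12, Theorem 6.2] gives $2\eta L_S(w_t)\le\Psi_t-\mathbb E_t[\Psi_{t+1}]$ from any state, where $\mathbb E_t$ conditions on the past. Summing from time $T$ shows that $\sum_tL_S(w_t)<\infty$ almost surely on $\mathcal E$. ∎

## 7 Conclusion

The constant $1/(2\alpha)$ in the generalization theory of SVRG and SAGA is exact. Above it, both methods can amplify a polynomially small signal into a population risk of order $1/\mathrm{polylog}(n)$ while their training error tends to zero. For SVRG, this happens strictly inside the range of step sizes for which it converges on every smooth convex problem.

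Some questions remain. Our instances have dimension $\exp(O(n\log n))$, and we do not know whether polynomial dimension suffices. The exponent $C(\eta)$ grows as $\eta$ decreases to the threshold, so the width of the transition as a function of $n$ is undetermined. Finally, our lower bound for SVRG assumes $m\le n\log n$, and much longer inner loops may behave differently.

## References

[1] I. Amir, T. Koren, and R. Livni. SGD generalizes better than GD (and regularization doesn't help). *COLT*, 2021.

[2] A. Attia and T. Koren. Algorithmic instabilities of accelerated gradient descent. *NeurIPS*, 2021.

[3] D. Azagra and C. Mudarra. An extension theorem for convex functions of class $C^{1,1}$ on Hilbert spaces. *J. Math. Anal. Appl.*, 2017.

[4] T. Boudou, B. Le Bars, N. Gupta, and A. Bellet. Dangerous liaisons of convex learning and non-affine aggregation. arXiv:2606.28123, 2026.

[5] O. Bousquet and A. Elisseeff. Stability and generalization. *JMLR*, 2002.

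[6] T. Burla and R. Livni. All ERMs can fail in stochastic convex optimization: Lower bounds in linear dimension. arXiv:2602.08350, 2026.

[7] Z. Charles and D. Papailiopoulos. Stability and generalization of learning algorithms that converge to global optima. *ICML*, 2018.

[8] A. Defazio, F. Bach, and S. Lacoste-Julien. SAGA: A fast incremental gradient method with support for non-strongly convex composite objectives. *NeurIPS*, 2014.

[9] V. Feldman. Generalization of ERM in stochastic convex optimization: The dimension strikes back. *NeurIPS*, 2016.

[10] M. Hardt, B. Recht, and Y. Singer. Train faster, generalize better: Stability of stochastic gradient descent. *ICML*, 2016.

[11] R. Johnson and T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. *NeurIPS*, 2013.

[12] Y. Lei, Z. Wang, and X. Yuan. Learning theory of the SVRG: Generalization and convergence analysis. arXiv:2605.28513, 2026.

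[13] Y. Lei and Y. Ying. Fine-grained analysis of stability and generalization for stochastic gradient descent. *ICML*, 2020.

[14] Q. Meng, Y. Wang, W. Chen, T. Wang, Z. Ma, and T. Liu. Generalization error bounds for optimization algorithms via stability. *AAAI*, 2017.

[15] M. Morin and P. Giselsson. Cocoercivity, smoothness and bias in variance-reduced stochastic gradient methods. arXiv:1903.09009, 2019.

[16] S. Reddi, A. Hefny, S. Sra, B. Poczos, and A. Smola. Stochastic variance reduction for nonconvex optimization. *ICML*, 2016.

[17] M. Schliserman, U. Sherman, and T. Koren. The dimension strikes back with gradients: Generalization of gradient methods in stochastic convex optimization. arXiv:2401.12058, 2024.

[18] S. Shalev-Shwartz, O. Shamir, N. Srebro, and K. Sridharan. Learnability, stability and uniform convergence. *JMLR*, 2010.

[19] A. Taylor, J. Hendrickx, and F. Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. *Mathematical Programming*, 2017.

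[20] S. Vansover-Hager, T. Koren, and R. Livni. Rapid overfitting of multi-pass stochastic gradient descent in stochastic convex optimization. arXiv:2505.08306, 2025.

[21] P. Zhang, J. Teng, and J. Zhang. Lower generalization bounds for GD and SGD in smooth stochastic convex optimization. arXiv:2303.10758, 2023.
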